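\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\N{\mathcal{N}}
\def\eps{\varepsilon}

\begin{document}

\title{Fixed Local Fugacities Achieve the Symmetric Capacity of CSMA on Dense and Sparse Random Geometric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Local formulas for CSMA fugacities are intended for large spatial networks, but on the grid a common fugacity is known to starve links long before capacity is reached. We show that random placements behave differently. Consider $N$ links placed uniformly at random on a large two-dimensional torus, with mean conflict degree $D$ and equal demands. If $D\ge C(\eps)\ln N$, then with high probability the fugacities $c(\eps)/(1+\text{degree})$ give \emph{every} link at least $1-\eps$ times the best common rate of any scheduler. Under Poisson arrivals at that rate, every queue has an exponential tail with constants independent of $N$, $D$, time and the initial schedule. The same conclusions hold for $1\le D=o(\ln N)$, with fugacities obtained by regional entropy maximization over a bounded number of hops. The dense case uses no mixing time. It combines a degree-independent estimate on the dissipation of regional free energy with Richthammer's theorem that planar hard disks cannot break translation symmetry. The constant $C(\eps)$ is not explicit, and for $D$ of order $\ln N$ but below $C(\eps)\ln N$ we serve all links except a vanishing expected fraction.
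\end{abstract}}

\maketitle

\IEEEraisesectionheading{\section{Introduction}}
\IEEEPARstart{C}{SMA} draws its schedules from a product-form distribution in which each link controls one parameter, its fugacity. Every rate vector inside the rate region is produced by some choice of fugacities \cite{jw}. Finding that choice is hard on general graphs \cite{bgs}, and the analysis of stochastic approximation in \cite{jssw} needs update intervals exponential in the network size. This has motivated formulas that use only local information. The regional free energy formulas of Swamy, Bellam, Ganti and Jagannathan \cite{sbgj} are exact on chordal graphs. Their intended application, however, is the random geometric graph. There the evidence in \cite{sbgj} consists of simulations with equal demands and at most $25$ links.

This leaves a basic question. Fix any load below one. Can a rule that looks a bounded number of hops away, and sets the fugacities once, serve every link of an arbitrarily large random geometric network? There is good reason to expect that it cannot. On the grid, a large common fugacity locks the network into one of two checkerboard patterns, and half of the links wait for a time that grows rapidly with the network size \cite{ddt,lm,zocca}.

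We answer the question positively, for equal demands on a torus, in both the dense and the sparse regime. In the dense regime, where the mean degree is at least a large constant times $\ln N$, a link needs only its own degree. In the sparse regime, where it is at least $1$ and $o(\ln N)$, a link solves the regional entropy problem of \cite{sbgj} on one region of bounded radius. In both cases every link receives $1-\eps$ of the symmetric capacity. Moreover, its queue under Poisson arrivals is bounded independently of the size and the density of the network.

The dense regime is the main contribution. There, all links operate near capacity at once, and the active links form a nearly optimal disk packing, far outside any known regime of correlation decay. The packing may be highly ordered, but a link is starved only if the packing stays \emph{in the same place}. On a grid it can, because only discrete shifts are available. In a dense random network it can slide almost continuously, and in two dimensions a continuous translation symmetry cannot be broken. To turn this equilibrium principle into a bound on queues, we show that CSMA reaches local balance in a time that depends on the total fugacity per unit area and not on the number of links. The resulting guarantee is local and deterministic. It also covers unequal demands, provided that their spatial density is nearly constant around the link.

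The results are asymptotic. The constants in the dense regime come from a compactness argument, and we make no claim about networks of moderate degree.

\subsection*{Related work}
Explicit fugacities are obtained from the Bethe approximation in \cite{ysy}, for chordal graphs in \cite{vh}, and from cliques and 4-cycles in \cite{sbgj}. Bounds on queues under fixed fugacities have mostly come from rapid mixing. On graphs of maximum degree $\Delta$, queues of size $O(\ln N)$ are obtained in \cite{jlnsw} at loads below $1/\Delta$; see also \cite{sa}. Recent work on sampling with prescribed marginals \cite{minab} likewise stays in the uniqueness regime. The continuum results of \cite{mp} need a bounded activity, which keeps the load away from one by Lemma~\ref{lem_density}(c) below. Size-independent delay near capacity has been obtained by changing the protocol, through graph partitioning \cite{ss} or periodic resets \cite{lm}. We know of no earlier result that reaches capacity on random geometric graphs with fixed local fugacities.

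We use two ideas from statistical physics. The absence of positional order in the plane goes back to Mermin \cite{mermin}. For hard disks it was proved by Richthammer \cite{ri1,ri2}, whose theorem we use without reproving it. The comparison of free energy dissipation in a region with the flux through its boundary is due to Holley and Stroock \cite{hs}. Our version permits hard constraints and unbounded degrees, and holds at finite times from any initial schedule. Entropy dissipation for hard-sphere dynamics is used for a different purpose in \cite{bmp}. The rate benchmarks and the dividing scale $\ln N$ are familiar from the colouring of random geometric graphs \cite{mm}.

Section~\ref{sec_model} gives the model, and Section~\ref{sec_disks} reviews hard disks. Section~\ref{sec_main} states the two fugacity rules and the main theorem. Sections~\ref{sec_dense} and~\ref{sec_sparse} analyse the rules on deterministic networks, and Section~\ref{sec_random} applies the analysis to random ones. Section~\ref{sec_concl} concludes, and the longer proofs are collected in Section~\ref{sec_proofs}.

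\section{System model and Problem description}\label{sec_model}
A network is a set $\N$ of $N$ links with positions $y_j$ in the plane, or in a flat square torus of side $\ell\ge2$. Two links conflict if their distance is less than $1$. We write $\N_i$ for the links that conflict with $i$, and $H(i,r)$ for the links within $r$ hops of $i$. For a vector $w$ and $U\subseteq\N$, let $w(U)=\sum_{j\in U}w_j$.

\emph{Rate region:} A schedule $x\in\{0,1\}^N$ is identified with its set of active links. It is feasible if no two of them conflict. By comparing areas, a feasible schedule has at most $(2r+1)^2$ active links within distance $r$ of any point. The rate region $\Lambda$ is the convex hull of the feasible schedules. The \emph{symmetric capacity} is $s^*=\max\{s:(s,\dots,s)\in\Lambda\}$.

\emph{Basic CSMA:} We use the continuous-time form of the algorithm in \cite{sbgj}. Link $i$ has a fugacity $\lambda_i>0$, written $\exp(v_i)$ there. Put $p_i=\lambda_i/(1+\lambda_i)$. The link receives \emph{on marks} and \emph{off marks} from independent Poisson processes of rates $p_i$ and $1-p_i$. An off mark makes it idle. An on mark makes it active if no neighbour is active, and otherwise has no effect. Links contend whether or not they have packets. The stationary distribution is
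\[
\mu(x)=\frac{\lambda^x}{Z},\qquad \lambda^x:=\prod_{j\in x}\lambda_j,
\]
on feasible schedules. Let $I_i$ be the event that $i$ and all its neighbours are idle. The service rate of link $i$ is
\begin{equation}\label{eq_rate}
\mu(x_i=1)=\lambda_i\,\mu(I_i).
\end{equation}
The \emph{idle fraction} of link $i$ from the initial schedule $x$ is
\[
\kappa_i(T,x)=\frac1T\int_0^T\P\big(x(t)\in I_i\mid x(0)=x\big)\,dt .
\]
Its average over $x\sim\mu$ is $\mu(I_i)$. Hence bounds on $\kappa_i(T,x)$ that hold for all $x$ also hold for $\mu(I_i)$.

\emph{Queues:} Packets of unit size arrive at link $i$ as a Poisson process independent of the marks. The backlog $Q_i(t)$ starts at zero and, when positive, drains at unit rate while $x_i(t)=1$.

\begin{definition}
Link $i$ \emph{supports the rate $a$ with constant $C$} if its service rate is at least $a$ and, for arrivals of rate $a$ and every initial schedule,
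\[
\sup_{t\ge0}\E\,e^{Q_i(t)/C}\le C .
\]
\end{definition}
By thinning the arrivals, such a link also supports every smaller rate.

\emph{Problem Description:} In the random geometric network, the positions are independent and uniform on the torus. We call $D=\pi N/\ell^2$ its mean degree. Given $\eps>0$, we seek fixed fugacities, computed from a bounded number of hops, under which every link supports $(1-\eps)s^*$ with a constant that depends only on $\eps$.

\section{Review of the hard-disk model}\label{sec_disks}
Let $\Omega$ be the set of subsets of $\R^2$ whose points are at mutual distances at least $1$. Viewed as counting measures with the vague topology, they form a compact metrizable space. Put
\[
\beta^*=\frac{2}{\sqrt3},\qquad \sigma^*=\pi\beta^*\approx3.63 .
\]
By Thue's theorem \cite{ft}, no element of $\Omega$ has density above $\beta^*$, the density of the unit triangular lattice. Repeating a configuration periodically gives two consequences. A square of side $a$ contains at most $\beta^*(a+1)^2$ points of any $\omega\in\Omega$. A feasible schedule on the torus has at most $\beta^*\ell^2$ active links, so
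\begin{equation}\label{eq_cap}
s^*\le\sigma^*/D .
\end{equation}

\emph{Gibbs measures:} A probability measure $P$ on $\Omega$ is a \emph{Gibbs measure with activity $z>0$} if the following holds for every bounded Borel set. Given the points outside the set, those inside form a Poisson process of intensity $z$ conditioned on the whole configuration lying in $\Omega$. Such measures exist for every $z$. Let $O_y$ be the open unit disk centred at $y$. We use two published results.

\begin{enumerate}
\item[(F1)] \cite{nz} $P$ is a Gibbs measure with activity $z$ if and only if, for all measurable $f\ge0$,
\begin{multline}\label{eq_gnz}
\E\sum_{y\in\omega}f(y,\omega\setminus\{y\})\\
=z\int\E\big[f(y,\omega)\mathbf 1\{\omega\cap O_y=\emptyset\}\big]\,dy .
\end{multline}
\item[(F2)] \cite{ri1}, \cite[Theorem 1]{ri2} For every $z>0$, every Gibbs measure with activity $z$ is invariant under all translations of $\R^2$.
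\end{enumerate}

Together these show that a Gibbs measure has a constant intensity $\beta(P)$, and that
\begin{equation}\label{eq_void}
\beta(P)=z\,P(\omega\cap O_0=\emptyset).
\end{equation}
Let $\beta_-(z)$ and $\beta_+(z)$ be the infimum and supremum of $\beta(P)$ over Gibbs measures with activity $z$.

\begin{lemma}\label{lem_density}
\begin{enumerate}
\item[(a)] $\beta_-(z)=\beta_+(z)$ for all but countably many $z$.
\item[(b)] If $0<\eps<1$ and $z\ge z_\eps:=(15/\eps)^{8/\eps}$, then $\beta_-(z)\ge(1-\eps/2)\beta^*$.
\item[(c)] $\beta_+(z)\le\beta^*/(1+\beta^*/z)$ for every $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Proof is given in Section~\ref{proof_density}.
\end{proof}

\section{Local fugacities for random geometric graphs}\label{sec_main}
Let $s_j>0$ be the demand of link $j$, and let $\sigma_j=s_j+s(\N_j)$ be its \emph{neighbourhood load}. We consider two rules. Neither uses the positions of the links.

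\emph{One-hop rule with activity $z$:}
\begin{equation}\label{eq_onehop}
\lambda_j=\pi z\,\frac{s_j}{\sigma_j}.
\end{equation}
For equal demands this is $\lambda_j=\pi z/(1+|\N_j|)$.

\emph{Regional rule with radius $r$:} For a region $U\subseteq\N$ with $s(U)<1$, let $b_U$ be the distribution of maximum entropy on the feasible schedules of $U$ with marginals $(s_j)_{j\in U}$. These marginals are interior to the rate region of $U$, so $b_U$ has product form \cite{jw}. Its fugacities are $\lambda^U_j=b_U(\{j\})/b_U(\emptyset)$. Link $j$ uses
\begin{equation}\label{eq_regional}
\lambda_j=\lambda_j^{H(j,r)} .
\end{equation}
This is the formula of \cite[Theorem 2]{sbgj}, applied by each link to a single region centred at itself.

\begin{theorem}\label{thm_main}
For every $0<\eps<1$ there are $C$ and $r$, depending only on $\eps$, such that the following hold for the random geometric network on the torus with equal demands and $N\ge2$.
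\begin{enumerate}
\item[(a)] Let $\ell\ge C$ and $D\ge C\ln N$, and use the one-hop rule with $z=z_{\eps/2}$. With probability at least $1-1/N$, every link supports the rate
\[
(1-\eps)\,\sigma^*/D\ \ge\ (1-\eps)s^*
\]
with constant $C$.
\item[(b)] Let $\ell\ge C$ and $D\ge C$, and use the same rule. Each given link supports $(1-\eps)\sigma^*/D$ with constant $C$, with probability at least $1-Ce^{-D/C}$.
\item[(c)] Let $N\to\infty$ with $1\le D=o(\ln N)$. With probability tending to one, the following holds for every $0<s\le(1-\eps)s^*$. The regional rule with radius $r$ and demands $(1+\eps/2)s$ is well defined, and under it every link supports $s$ with constant $C$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proof is given in Section~\ref{sec_random}.
\end{proof}

\emph{Remark:} By Little's law, the long-run mean packet delay at the rate in (a) is $O(D)$, with a constant depending only on $\eps$. The logarithm in (a) is needed for that rate: Lemma~\ref{lem_scan} shows that $s^*=o(1/D)$ with high probability in the regime of (c).

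The proof has two steps.
\begin{enumerate}
\item Bound the idle fraction of a link over a window of constant length, uniformly in the initial schedule.
\item Convert this bound into a bound on its queue.
\end{enumerate}
The second step is common to both regimes. It is important that its constant does not depend on $\lambda_i$, which is of order $1/D$ in a dense network.

\begin{lemma}\label{lem_queue}
Let $T\ge1$, $\kappa_0>0$ and $0<\theta<1$. There is $C=C(T,\kappa_0,\theta)$ such that, if $\kappa_i(T,x)\ge\kappa\ge\kappa_0$ for every feasible $x$, then link $i$ supports $(1-\theta)\lambda_i\kappa$ with constant $C$.
\end{lemma}
\begin{proof}
Proof is given in Section~\ref{proof_queue}.
\end{proof}

\section{Dense networks}\label{sec_dense}

\subsection{Local balance in bounded time}
Fix a link $i$. For integers $r\ge0$, define the regions
\[
B_r=\{j:|y_j-y_i|<r\}.
\]
Every neighbour of a link in $B_{r-1}$ lies in $B_r$. A \emph{move} of $B_r$ is a pair $(j,\xi)$ such that $j\notin\xi$ and $\xi\cup\{j\}$ is a feasible schedule contained in $B_r$. For a distribution $\nu$ on the feasible schedules of the whole network, the probability flows across this move are
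\begin{equation}\label{eq_flows}
\begin{split}
u&=p_j\,\nu(x\cap B_r=\xi,\ x\cap\N_j=\emptyset),\\
d&=(1-p_j)\,\nu(x\cap B_r=\xi\cup\{j\}).
\end{split}
\end{equation}
The \emph{imbalance} $\mathcal E_r(\nu)$ is the sum of $|u-d|$ over all moves of $B_r$. It vanishes for $\nu=\mu$. Let $\bar\nu_T$ be the law of $x(t)$ at a uniformly random time $t\in[0,T]$.

\begin{theorem}\label{thm_balance}
For all $K\ge1$, integers $L\ge1$ and $\theta>0$, there are $R$ and $T_0$ with the following property. Suppose that $\lambda_j\le1$ for $j\in B_R$, and that $\lambda(B_r)\le Kr^2$ for $1\le r\le R$. Then $\mathcal E_L(\bar\nu_T)\le\theta$ for every $T\ge T_0$ and every initial schedule.
\end{theorem}
\begin{proof}
Proof is given in Section~\ref{proof_balance}.
\end{proof}
There is no assumption on the number of links in $B_R$, on how small their fugacities are, or on the network outside $B_R$.

\subsection{Flat fugacities prevent starvation}
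\begin{definition}
Let $0<\eta\le1/2$. A positive vector $w$ is \emph{$\eta$-flat at link $i$ with density $\beta$} if there is a grid of half-open square cells of side $\delta\le\eta$ such that every cell meeting the disk of radius $1/\eta$ around $y_i$ has total weight between $(1-\eta)\beta\delta^2$ and $(1+\eta)\beta\delta^2$. On the torus we also require $\ell\ge10/\eta$.
\end{definition}

\begin{theorem}\label{thm_flat}
For all $z>0$ and $\theta>0$ there are $\eta>0$ and $T\ge1$ such that, whenever the fugacities are $\eta$-flat at link $i$ with density $z$,
\[
\beta_-(z)-\theta\ \le\ z\,\kappa_i(T,x)\ \le\ \beta_+(z)+\theta
\]
for every feasible $x$.
\end{theorem}
\begin{proof}
Proof is given in Section~\ref{proof_flat}.
\end{proof}

Thus no state of the network can keep link $i$ from the channel, however large $z$ is, provided that $\eta$ is small enough for that $z$. By \eqref{eq_rate} and Lemma~\ref{lem_density}(a), the theorem also determines the service rate for all but countably many $z$. It is $\lambda_i(\beta_-(z)\pm\theta)/z$.

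\subsection{Explicit formula for the fugacities}
We now show that, for flat demands, the condition $\sigma_i<\sigma^*$ is asymptotically necessary for any scheduler and sufficient for the one-hop rule.

\begin{theorem}\label{thm_onehop}
For every $0<\eps<1$ there are $\eta>0$ and $C$ such that the following holds. If the demands are $\eta$-flat at link $i$, with any density, then under the one-hop rule with $z=z_\eps$, link $i$ supports
\[
(1-\eps)\,\frac{\sigma^*}{\sigma_i}\,s_i
\]
with constant $C$. In particular, it supports its demand if $\sigma_i\le(1-\eps)\sigma^*$.

Conversely, if $s\in\Lambda$ is $\eta$-flat at $i$ for some $\eta\le1/100$, then $\sigma_i\le(1+8\eta)\sigma^*$.
\end{theorem}
\begin{proof}
Let $s$ be $\eta$-flat at $i$ with density $\beta$, where $\eta\le1/100$. Consider a link $j$ within distance $1/\eta-1$ of $i$. The cells contained in $O_{y_j}$ have total area at least $\pi(1-\sqrt2\eta)^2$. Those meeting it have total area at most $\pi(1+\sqrt2\eta)^2$. Hence
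\begin{equation}\label{eq_sigma}
(1-4\eta)\pi\beta\le\sigma_j\le(1+4\eta)\pi\beta .
\end{equation}
It follows that the fugacities \eqref{eq_onehop} are $6\eta$-flat at $i$ with density $z$.

Apply Theorem~\ref{thm_flat} with $\theta=\eps\beta^*/4$, together with Lemma~\ref{lem_density}(b). For small enough $\eta$ and a suitable $T$, both depending only on $\eps$, we obtain
\[
\kappa_i(T,x)\ge\kappa:=(1-3\eps/4)\beta^*/z\quad\text{for all }x.
\]
Since $\lambda_i\kappa=(1-3\eps/4)\sigma^*s_i/\sigma_i$, Lemma~\ref{lem_queue} with $\theta=\eps/4$ proves the first claim.

For the converse, the disk of radius $1/\eta$ contains a square of side $a\ge1/\eta$ that is a union of cells. If $s\in\Lambda$, the packing bound gives $(1-\eta)\beta a^2\le\beta^*(a+1)^2$. By \eqref{eq_sigma},
\[
\sigma_i\le\frac{(1+4\eta)(1+\eta)^2}{1-\eta}\,\sigma^*\le(1+8\eta)\sigma^* .\qedhere
\]
\end{proof}

\emph{Information exchange:} A link needs one number, the total demand of its neighbours. Flatness is required only near the link being served. The theorem therefore applies also to the interior of a bounded deployment, although not to links near its edge.

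\section{Sparse networks}\label{sec_sparse}
In a sparse random network, the symmetric capacity is set by rare clusters of links. We will see that even a large region around such a cluster has total demand below one. The next theorem shows that the regional rule is then accurate.

\begin{theorem}\label{thm_regional}
For all $0<\eps,\theta<1$ there are $r$ and $T\ge1$ such that the following holds. Suppose that $s(H(i,2r))\le1-\eps$, and that the links of $H(i,r)$ use the regional rule with radius $r$. Then $\lambda_i\le s_i/\eps$, and
\[
|\lambda_i\kappa_i(T,x)-s_i|\le\theta s_i
\]
for every feasible $x$. In particular, the service rate of link $i$ has relative error at most $\theta$.
\end{theorem}
\begin{proof}
Proof is given in Section~\ref{proof_regional}.
\end{proof}

\section{Random placements}\label{sec_random}
The following estimate is standard (see \cite{mm}). We include a proof for the torus.

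\begin{lemma}\label{lem_scan}
Let $1\le D=o(\ln N)$ and $k^*=\ln N/\ln(\ln N/D)$. Fix $\rho>0$ and $0<\theta<1$. With probability tending to one, some clique has at least $(1-\theta)k^*$ links, and no link has more than $(1+\theta)k^*$ links within distance $\rho$.
\end{lemma}
\begin{proof}
We have $k^*\to\infty$ and $k^*=o(\ln N)$. If $m\sim ck^*$ for a constant $c>0$, then
\begin{equation}\label{eq_kstar}
m\ln(m/D)=(c+o(1))\ln N .
\end{equation}
The probability that some link has $m$ other links within distance $\rho$ is at most $N(e\rho^2D/m)^m$. For $m=\lceil(1+\theta/2)k^*\rceil$, this tends to zero by \eqref{eq_kstar}.

Next divide the torus into $M=\lceil2\ell\rceil^2$ equal squares. The links in each square form a clique. Also $M=N^{1-o(1)}$ and $N/M=\Theta(D)$. For $m=\lceil(1-\theta)k^*\rceil$, a given square holds at least $m$ links with probability at least
\[
\Big(\frac{N}{mM}\Big)^me^{-2N/M}=N^{-(1-\theta)-o(1)} .
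\]
Multinomial counts are negatively associated \cite{jp}. Hence all squares hold fewer than $m$ links with probability at most $\exp(-N^{\theta-o(1)})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Take $\eta\le\min(\eps/8,1/100)$ small enough for Theorem~\ref{thm_onehop} with $\eps/2$ in place of $\eps$. Let $\ell\ge10/\eta$, and divide the torus into cells of side $\delta\in[\eta/2,\eta]$. The number of links in a cell is binomial with mean $D\delta^2/\pi$. Conditioning on $y_i$ changes this number by at most one under the obvious coupling.

Flatness at $i$ involves $O(\eta^{-4})$ cells. By the Chernoff bound, the equal demands $s$ are therefore $\eta$-flat at $i$ with density $sD/\pi$, except with probability $C_1e^{-D/C_1}$, where $C_1=C_1(\eta)$. On this event, \eqref{eq_sigma} gives $\sigma_i\le(1+4\eta)sD$. By Theorem~\ref{thm_onehop}, link $i$ supports
\[
\frac{1-\eps/2}{1+4\eta}\,\frac{\sigma^*}{D}\ \ge\ (1-\eps)\frac{\sigma^*}{D}.
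\]
This proves (b). A union bound over the links and \eqref{eq_cap} give (a).

For (c), take $r$ and $T$ from Theorem~\ref{thm_regional} with parameters $(\eps/4,\eps/8)$. Let $w$ be the largest size of a clique, so that $s^*\le1/w$. By Lemma~\ref{lem_scan} with $\rho=2r$, with probability tending to one we have $|H(i,2r)|\le(1+\eps/4)w$ for all $i$. The demands $\tilde s=(1+\eps/2)s$ then have total at most
\[
(1+\eps/2)(1-\eps)(1+\eps/4)\le1-\eps/4
\]
on each $H(i,2r)$. Theorem~\ref{thm_regional} gives
\[
\kappa_i(T,x)\ge\kappa:=(1-\eps/8)\tilde s/\lambda_i\ge\eps/8 .
\]
By Lemma~\ref{lem_queue} with $\theta=\eps/8$, every link supports $(1-\eps/8)^2\tilde s\ge s$.
\end{proof}

\emph{Remark on the Bethe approximation:} Let $\ell\to\infty$ and $D/\ln N\to\infty$, with equal demands $s=\rho\sigma^*/D$ for a fixed $\rho<1$. With high probability, the Bethe fugacities $s(1-s)^{|\N_j|-1}/(1-2s)^{|\N_j|}$ of \cite{ysy} all equal $(1+o(1))se^{\rho\sigma^*}$. They are flat with density $z=\rho\beta^*e^{\rho\sigma^*}$. For $\rho=0.98$, Theorem~\ref{thm_flat} and Lemma~\ref{lem_density}(c) bound every service rate by $(0.972+o(1))\sigma^*/D$. So the Bethe fugacities miss the demand of every link at a load that Theorem~\ref{thm_main} supports.

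\section{Conclusions}\label{sec_concl}
With equal demands on dense or sparse random geometric graphs on the torus, CSMA can approach capacity with bounded queues using fugacities that are local and never updated. In the dense case this follows from translation symmetry in two dimensions, and needs neither rapid mixing nor uniqueness of the Gibbs measure.

Three matters remain open. When $D$ is a moderate multiple of $\ln N$, Theorem~\ref{thm_main}(b) leaves an expected fraction $N^{-\Omega(1)}$ of the links without a guarantee. Links near the edge of a dense deployment are not covered. Finally, we have no explicit bound on the degree at which the dense regime begins.

\section{Proofs}\label{sec_proofs}

\subsection{Proof of Lemma \ref{lem_density}}\label{proof_density}
Let $Z_a(z)$ be the hard-disk partition function of a square of side $a$, with no points outside. The limit
\[
\psi(v)=\lim_{a\to\infty}a^{-2}\ln Z_a(e^v)
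\]
exists and is convex \cite{ruelle}. Given any configuration $\tau$ outside the square, the conditional partition function $Z^\tau$ lies between $Z_{a-2}$ and $Z_a$. The function $v\mapsto\ln Z^\tau(e^v)$ is convex, and its derivative is the conditional mean of the number $n$ of points in the square. Thus, for a Gibbs measure $P$ with activity $e^v$ and any $v'$,
\[
\ln Z_a(e^{v'})\ge\ln Z_{a-2}(e^v)+(v'-v)\E[n\mid\tau].
\]
Take expectations, divide by $a^2$, and let $a\to\infty$. This gives
\begin{equation}\label{eq_subgrad}
\psi(v')\ge\psi(v)+(v'-v)\beta(P).
\end{equation}
So $\beta(P)=\psi'(v)$ wherever $\psi$ is differentiable, which proves (a).

For (b), put $t=\eps/16$. Take a triangular lattice of spacing $1+2t$, and displace each point by less than $t$. All these configurations lie in $\Omega$, so
\[
\psi(\ln z)\ge\beta^*(1+2t)^{-2}\ln(\pi t^2z).
\]
Dropping the hard constraint gives $\psi(0)\le1$. Now \eqref{eq_subgrad} with $v'=0$ yields
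\[
\frac{\beta(P)}{\beta^*}\ge1-\frac\eps4-\frac{1+\ln(256/(\pi\eps^2))}{\ln z}.
\]
The last numerator is at most $2\ln(15/\eps)$. For $z\ge z_\eps$ the right side is therefore at least $1-\eps/2$.

For (c), add to $\omega$ every point $y$ of the unit triangular lattice with $\omega\cap O_y=\emptyset$. The result lies in $\Omega$. By \eqref{eq_void} and (F2), its mean density is $\beta(P)+\beta^*\beta(P)/z$. This is at most $\beta^*$. \qed

\subsection{Proof of Lemma \ref{lem_queue}}\label{proof_queue}
The service rate is at least $\lambda_i\kappa$ by \eqref{eq_rate}. For the queue we use an exponential drift argument in the manner of \cite{hajek}, keeping track of the dependence on $\lambda_i$.

Put $\gamma=\theta/2$. It suffices to treat the arrival rate
\[
a=\lambda_i\kappa/(1+\gamma)^2\ge(1-\theta)\lambda_i\kappa .
\]
By the Markov property, the hypothesis remains true for integer multiples of $T$. We may thus assume that $T\kappa_0\ge(1+\gamma)/\gamma$.

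If link $i$ is active at time $t$, then either it was active initially and has received no mark, or its last mark was an on mark. Hence
\begin{equation}\label{eq_last}
\E x_i(t)\le x_i(0)e^{-t}+p_i .
\end{equation}
Let $S=\int_0^Tx_i(t)\,dt$. Integrating
\[
\frac{d}{dt}\E x_i(t)=p_i\P(x(t)\in I_i)-(1-p_i)\E x_i(t)
\]
and using \eqref{eq_last}, we find for every initial schedule that
\begin{equation}\label{eq_service}
\E S\ge\lambda_i(T\kappa-1)\ge(1+\gamma)aT .
\end{equation}
In particular $a\le1$.

Let $A_k$ and $S_k$ be the arrivals and the active time in $(kT,(k+1)T]$. Put $c=\gamma/(8T)$. Since $0\le S_k\le T$, convexity gives
\[
e^{-cS_k}\le1-S_k(1-e^{-cT})/T .
\]
Conditionally on the history up to time $kT$, \eqref{eq_service} now shows that the mean of $e^{c(A_k-S_k)}$ is at most
\[
\exp\big(aT(e^c-1)-(1+\gamma)a(1-e^{-cT})\big)\le\varrho ,
\]
where $\varrho=\exp(-3\gamma cTa/4)$. Here we used $e^c-1\le c(1+\gamma/8)$ and $1-e^{-cT}\ge cT(1-\gamma/16)$. Note that $1-\varrho\ge\gamma cTa/2$.

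Define $q_0=0$ and $q_{k+1}=\max(q_k+A_k-S_k,0)$. Then
\[
e^{cq_{k+1}}\le e^{c(q_k+A_k-S_k)}+cS_k .
\]
By \eqref{eq_last}, $\E S_k\le p_iT+\int_{kT}^{(k+1)T}e^{-t}dt$. Iterating, and using $a\ge p_i\kappa_0/4$, we get
\[
\E e^{cq_k}\le1+c+\frac{cp_iT}{1-\varrho}\le2+\frac{8}{\gamma\kappa_0}.
\]

Finally, according to whether the queue empties in the interval,
\[
Q_i((k+1)T)\le\max\big(Q_i(kT)+A_k-S_k,\ A_k\big).
\]
By induction $Q_i(kT)\le q_k+T$. For $t\in[kT,(k+1)T]$ we thus have $Q_i(t)\le q_k+T+A_k$, with $A_k$ independent of $q_k$. Therefore
\[
\E e^{cQ_i(t)}\le e^{3cT}\big(2+8/(\gamma\kappa_0)\big),
\]
which proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm_balance}}\label{proof_balance}
The proof has three steps.
\begin{enumerate}
\item We bound the derivative of the free energy of each region $B_r$.
\item We combine these bounds over $r$, for initial laws of bounded free energy.
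\item We reduce an arbitrary initial schedule to that case.
\end{enumerate}
Let $R=2^kL$, where $k$ will be chosen at the end. Write $A_r=B_r\setminus B_{r-1}$ and $m_r=\lambda(A_r)$.

\emph{Step 1.} Let $\nu_t$ be the law of $x(t)$, and let $b_r^t$ be the law of $x(t)\cap B_r$. The regional free energy is
\[
F_r(t)=\sum_\xi b_r^t(\xi)\ln\frac{b_r^t(\xi)}{\lambda^\xi}.
\]
By Jensen's inequality,
\begin{equation}\label{eq_Flow}
F_r(t)\ge-\ln\sum_\xi\lambda^\xi\ge-\lambda(B_r)\ge-Kr^2 .
\end{equation}
The chain is irreducible, so $b_r^t(\xi)>0$ for every feasible $\xi$ and $t>0$.

For a move $(j,\xi)$, take $u,d$ from \eqref{eq_flows} with $\nu=\nu_t$, and put $\hat u=p_jb_r^t(\xi)$. Then $u\le\hat u$, with equality if $j\in B_{r-1}$. The net flow from $\xi$ to $\xi\cup\{j\}$ is $u-d$, and $\lambda_j=p_j/(1-p_j)$. Therefore
\begin{equation}\label{eq_deriv}
F_r'(t)=\sum_{(j,\xi)}(u-d)\ln\frac d{\hat u}.
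\end{equation}

Put $h=(\sqrt u-\sqrt d)^2$. If $u=\hat u$, the summand in \eqref{eq_deriv} is at most $-h$, because $|\ln(u/d)|\ge2\sqrt h/\max(\sqrt u,\sqrt d)$. In general we claim that
\begin{equation}\label{eq_elem}
(u-d)\ln\frac d{\hat u}\le-h+4\sqrt{h\hat u}.
\end{equation}
If $d\ge4\hat u$, the left side is at most $-(d-u)\le-h$. Suppose that $d<4\hat u$, so that $h\le2\sqrt{h\hat u}$. The left side is positive only when $u<d<\hat u$. In that case it is at most
\[
2\sqrt{hd}\,\ln(\hat u/d)\le2\sqrt{h\hat u},
\]
since $\ln t\le\sqrt t$. This proves \eqref{eq_elem}.

Let $h_r(j,\nu)$ be the sum of $h$ over the moves of $B_r$ at link $j$. The sum of $\hat u$ over these moves is at most $p_j\le\lambda_j$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq_dissip}
F_r'(t)\le-\sum_{j\in B_r}h_r(j,\nu_t)+4\Big(m_r\sum_{j\in A_r}h_r(j,\nu_t)\Big)^{1/2}.
\end{equation}

The function $(u,d)\mapsto(\sqrt u-\sqrt d)^2$ is convex and homogeneous of degree one, and hence subadditive. So $h_r(j,\nu)$ is convex in $\nu$. For $j\in B_{r-1}$, the flows across a move of $B_{r-1}$ are the sums of the flows across its extensions to $B_r$. Consequently
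\begin{equation}\label{eq_mono}
h_{r-1}(j,\nu)\le h_r(j,\nu).
\end{equation}

\emph{Step 2.} Assume for now that the initial law satisfies
\begin{equation}\label{eq_init}
b_r^0(\xi)\le2\lambda^\xi\quad\text{for all $r\le R$ and all $\xi$}.
\end{equation}
Then $F_r(0)\le\ln2$, and \eqref{eq_Flow} gives $F_r(0)-F_r(T)\le2KR^2$. Define
\[
e_r=\frac1T\int_0^T\sum_{j\in B_r}h_r(j,\nu_t)\,dt .
\]
By \eqref{eq_mono}, $e_r-e_{r-1}$ is at least the time average of $\sum_{j\in A_r}h_r(j,\nu_t)$. In particular $e_r$ is nondecreasing. Integrating \eqref{eq_dissip} gives
\[
e_r\le\frac{2KR^2}{T}+4\sqrt{m_r(e_r-e_{r-1})}.
\]

Suppose that $e_L>4KR^2/T$. For $L<r\le R$, we then have $e_r^2\le64m_r(e_r-e_{r-1})$. Hence $m_r>0$ and
\[
\frac1{e_{r-1}}-\frac1{e_r}\ge\frac1{64m_r}.
\]
For every $n\le R/2$ with $n\ge L$, the Cauchy--Schwarz inequality gives
\[
\sum_{r=n+1}^{2n}\frac1{m_r}\ge\frac{n^2}{\lambda(B_{2n})}\ge\frac1{4K}.
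\]
Summing over $n=L,2L,\dots,2^{k-1}L$ yields $1/e_L\ge k/(256K)$. In either case,
\begin{equation}\label{eq_eL}
e_L\le\frac{256K}{k}+\frac{4KR^2}{T}.
\end{equation}

For any $\nu$, the sum of $u+d$ over the moves of $B_L$ is at most
\[
\lambda(B_L)+(2L+1)^2\le\Gamma:=(K+9)L^2 .
\]
Also $|u-d|\le\sqrt{2h(u+d)}$. By the convexity of $h_L(j,\cdot)$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq_imb}
\mathcal E_L(\bar\nu_T)\le\sqrt{2\Gamma e_L}.
\end{equation}

\emph{Step 3.} Now start from any schedule, and put $t_0=\sqrt T$. Let $G$ be the event that every initially active link of $B_R$ receives an off mark by time $t_0$. The off rates in $B_R$ are at least $1/2$, so
\[
\P(G^c)\le9R^2e^{-t_0/2}.
\]
Take $T\ge4$ so large that this is at most $1/2$.

On $G$, a link of $B_R$ can be active at time $t_0$ only if it has a mark in $[0,t_0]$ and the last such mark is an on mark. These events are independent across links, and have probabilities at most $p_j\le\lambda_j$. Hence the law of $x(t_0)$ given $G$ satisfies \eqref{eq_init}. Step 2 therefore applies to the process conditioned on $G$ during $[t_0,T]$, an interval of length at least $T/2$.

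The law $\bar\nu_T$ is a mixture of this conditional time average and another law, the latter with weight at most $t_0/T+\P(G^c)$. The imbalance is convex and at most $\Gamma$. By \eqref{eq_eL} and \eqref{eq_imb},
\begin{align*}
\mathcal E_L(\bar\nu_T)\le{}&\Big(2\Gamma\Big(\frac{256K}{k}+\frac{8KR^2}{T}\Big)\Big)^{1/2}\\
&+\Gamma\big(T^{-1/2}+9R^2e^{-\sqrt T/2}\big).
\end{align*}
Choosing first $k$ and then $T_0$ large completes the proof. \qed

\subsection{Proof of Theorem \ref{thm_flat}}\label{proof_flat}
Suppose that the theorem fails for some $z$ and $\theta$. Then for every integer $k\ge2$ there is a counterexample with $\eta=1/k$ and $T=k$. Place its distinguished link at the origin. On the torus, identify the disk of radius $k+2$ around it with a planar disk. Let $P_k$ be the law on $\Omega$ of the positions of the active links within distance $k$ of the origin, at a uniformly random time in $[0,k]$. Since $\Omega$ is compact, we may assume that $P_k$ converges weakly to some $P$.

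Flatness has three consequences. First, the fugacities within distance $k$ of the origin are at most $2z/k^2$. Second, the measures $m_k=\sum_jp_j\delta_{y_j}$, summed over these links, converge vaguely to $z\,dy$. Third, $\lambda(B_r)\le8\pi zr^2$ for $1\le r\le k$. So Theorem~\ref{thm_balance} applies with $K=1+8\pi z$, and for every fixed $L$ the imbalance $\mathcal E_L$ of the $k$th example tends to zero.

Let $g,\phi\ge0$ be continuous functions with compact supports in the open disk of radius $L$. Write $\omega(\phi)=\sum_{y\in\omega}\phi(y)$. For each move $(j,\xi)$ of $B_L$, multiply $u-d$ by
\[
g(y_j)\exp\Big(-\sum_{l\in\xi}\phi(y_l)\Big),
\]
and sum over the moves. The result has absolute value at most $\mathcal E_L\max g$. The factors $1-p_j$ tend to one uniformly, and the number of active links in $B_L$ is bounded. Hence
\begin{multline}\label{eq_approx}
\iint g(y)e^{-\omega(\phi)}\mathbf 1\{\omega\cap O_y=\emptyset\}\,m_k(dy)P_k(d\omega)\\
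=\int\omega(ge^\phi)\,e^{-\omega(\phi)}P_k(d\omega)+o(1).
\end{multline}

The integrand on the right is bounded and continuous on $\Omega$. On the left, the finite measures $(g\,m_k)\otimes P_k$ converge weakly to $(zg\,dy)\otimes P$. The remaining integrand is bounded. It is continuous except at pairs $(y,\omega)$ for which $\omega$ has a point at distance exactly $1$ from $y$. For each $\omega$, those $y$ form a Lebesgue null set. We may therefore pass to the limit on both sides of \eqref{eq_approx}.

This gives \eqref{eq_gnz} for $P$ and all functions $f(y,\omega)=g(y)e^{-\omega(\phi)}$. Laplace functionals determine finite measures on $\Omega$, and the functions $g$ determine locally finite measures on $\R^2$. So \eqref{eq_gnz} holds for all measurable $f\ge0$. By (F1), $P$ is a Gibbs measure with activity $z$. By (F2), it is translation invariant.

In particular, $P$ almost surely puts no point on the unit circle. Thus $\{\omega\cap O_0=\emptyset\}$ is a continuity set of $P$. Its probability under $P_k$ is the idle fraction of the distinguished link. By \eqref{eq_void}, $z$ times this idle fraction converges to
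\[
\beta(P)\in[\beta_-(z),\beta_+(z)].
\]
This contradicts the choice of the examples. \qed

\subsection{Proof of Theorem \ref{thm_regional}}\label{proof_regional}
Constants implied by $O(\cdot)$ depend only on $\eps$, and $r$ is large. Let $U^*=H(i,2r)$. For a distribution on a region, $I_l$ refers to $l$ and its neighbours in that region.

For $U\subseteq U^*$, a union bound gives $b_U(\emptyset)\ge\eps$. By \eqref{eq_rate},
\begin{equation}\label{eq_lamU}
s_l\le\lambda_l^U=\frac{s_l}{b_U(I_l)}\le\frac{s_l}{\eps}\qquad(l\in U).
\end{equation}
This proves the bound on $\lambda_i$. It also shows that the fugacities used in $H(i,r)$ have total at most $1/\eps$.

\emph{Step 1: The regional solutions agree.} Fix $j\in H(i,r)$. For some $1\le k\le r-1$, the shell $A=H(j,k+1)\setminus H(j,k)$ has total demand at most $a:=1/(r-1)$. Let $W=H(j,k)$, and let $U$ be either $H(j,r)$ or $U^*$.

Let $\gamma_U$ be the product-form distribution on $W$ with fugacities $\lambda^U$. It is the law of $x\cap W$ under $b_U$ given that $A$ is idle, an event of probability at least $1-a$. Hence
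\begin{equation}\label{eq_shell}
|\gamma_U(I_l)-b_U(I_l)|\le a\qquad(l\in W).
\end{equation}
The marginals $s'_l$ of $\gamma_U$ therefore satisfy $|s_l'-s_l|\le a\lambda_l^U$. The sum of the two relative entropies between $\gamma_U$ and $b_W$ is
\[
\sum_{l\in W}(s_l'-s_l)\ln\frac{\lambda_l^U}{\lambda_l^W}\le\frac a\eps\ln\frac1\eps ,
\]
by \eqref{eq_lamU}. Pinsker's inequality and \eqref{eq_shell} give $b_U(I_j)=b_W(I_j)+O(r^{-1/2})$. Both probabilities are at least $\eps$. Applying this to the two choices of $U$, we obtain
\begin{equation}\label{eq_agree}
\lambda_j=\big(1+O(r^{-1/2})\big)\lambda_j^{U^*}\qquad(j\in H(i,r)).
\end{equation}

\emph{Step 2: The rate in an isolated region.} Now take $W$ and $A$ as above for $j=i$. Let $\gamma$ be the product-form distribution on $W$ with the fugacities $\lambda$ actually used. The probability of $I_i$ is a ratio of two partition functions. The logarithm of a partition function is $1$-Lipschitz in the $\ell^1$ norm of the fugacities. By \eqref{eq_agree},
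\[
\gamma(I_i)=\gamma_{U^*}(I_i)+O(r^{-1/2}).
\]
Together with \eqref{eq_lamU}--\eqref{eq_agree}, this gives
\begin{equation}\label{eq_iso}
\lambda_i\gamma(I_i)=\big(1+O(r^{-1/2})\big)s_i .
\end{equation}

\emph{Step 3: The dynamics.} Run a second copy of CSMA on $W$ alone, started from $\gamma$ and driven by the same marks. Put $T=\sqrt r$ and $\tau=3\ln(2r+1)$.

Consider a time interval of length $\tau$. At its start, at most $2(2r+1)^2$ links of $W\cup A$ are active in either copy. All of them receive a mark during the interval, except with probability $2/(2r+1)$. With probability at least $\prod_{l\in W\cup A}(1-p_l)\ge e^{-1/\eps}$, no link of $W\cup A$ has an on mark as its last mark in the interval. If both events occur, both copies are idle on $W\cup A$ at the end of the interval. For large $r$, this happens with conditional probability at least $e^{-1/\eps}/2$, whatever the past. So the first such time has mean $O(\ln r)$.

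From that time on, the copies agree on $W$ until $A$ receives an on mark. The probability that $A$ receives one during $[0,T]$ is at most $aT/\eps$. The second copy is stationary, and $I_i$ depends only on $W$. Therefore
\[
\kappa_i(T,x)=\gamma(I_i)+O(r^{-1/2}\ln r)
\]
for every feasible $x$. Multiply by $\lambda_i\le s_i/\eps$, use \eqref{eq_iso}, and take $r$ large. \qed

\begin{thebibliography}{99}
\bibitem{jw} L. Jiang and J. Walrand, ``A distributed CSMA algorithm for throughput and utility maximization in wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~18, no.~3, 2010.
\bibitem{bgs} G. Bresler, D. Gamarnik, and D. Shah, ``Hardness of parameter estimation in graphical models,'' arXiv:1409.3836, 2014.
\bibitem{jssw} L. Jiang, D. Shah, J. Shin, and J. Walrand, ``Distributed random access algorithm: Scheduling and congestion control,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~12, 2010.
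\bibitem{sbgj} P. S. Swamy, V. P. K. Bellam, R. K. Ganti, and K. Jagannathan, ``Efficient CSMA using regional free energy approximations,'' arXiv:1702.06772, 2017.
\bibitem{ddt} M. Durvy, O. Dousse, and P. Thiran, ``Self-organization properties of CSMA/CA systems and their consequences on fairness,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~3, 2009.
\bibitem{lm} M. Lotfinezhad and P. Marbach, ``Throughput-optimal random access with order-optimal delay,'' arXiv:1009.5944, 2010.
\bibitem{zocca} A. Zocca, S. C. Borst, J. S. H. van Leeuwaarden, and F. R. Nardi, ``Delay performance in random-access grid networks,'' arXiv:1307.1532, 2013.
\bibitem{ysy} S.-Y. Yun, J. Shin, and Y. Yi, ``CSMA using the Bethe approximation: Scheduling and utility maximization,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~9, 2015.
\bibitem{vh} B. Van Houdt, ``Explicit back-off rates for achieving target throughputs in CSMA/CA networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~25, no.~2, 2017.
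\bibitem{jlnsw} L. Jiang, M. Leconte, J. Ni, R. Srikant, and J. Walrand, ``Fast mixing of parallel Glauber dynamics and low-delay CSMA scheduling,'' arXiv:1008.0227, 2010.
\bibitem{sa} V. G. Subramanian and M. Alanyali, ``Delay performance of CSMA in networks with bounded degree conflict graphs,'' in \emph{Proc. IEEE ISIT}, 2011.
\bibitem{minab} M. Abbaszadeh Minab, P. Caputo, Z. Chen, M. Morellini, and A. Sinclair, ``Nonlinear exchange dynamics for independent sets,'' arXiv:2607.29016, 2026.
\bibitem{mp} M. Michelen and W. Perkins, ``Strong spatial mixing for repulsive point processes,'' \emph{J. Stat. Phys.}, vol.~189, 2022.
\bibitem{ss} D. Shah and J. Shin, ``Delay optimal queue-based CSMA,'' in \emph{Proc. ACM SIGMETRICS}, 2010.
\bibitem{mermin} N. D. Mermin, ``Crystalline order in two dimensions,'' \emph{Phys. Rev.}, vol.~176, 1968.
\bibitem{ri1} T. Richthammer, ``Translation-invariance of two-dimensional Gibbsian point processes,'' \emph{Commun. Math. Phys.}, vol.~274, 2007.
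\bibitem{ri2} T. Richthammer, ``Translation-invariance of two-dimensional Gibbsian systems of particles with internal degrees of freedom,'' \emph{Stochastic Process. Appl.}, vol.~119, 2009; arXiv:math/0603140.
\bibitem{hs} R. A. Holley and D. W. Stroock, ``In one and two dimensions, every stationary measure for a stochastic Ising model is a Gibbs state,'' \emph{Commun. Math. Phys.}, vol.~55, 1977.
\bibitem{bmp} L. Bowen, M. Michelen, and W. Perkins, ``A phase transition for the hard sphere model on the hyperbolic plane,'' arXiv:2607.23873, 2026.
\bibitem{mm} C. McDiarmid and T. M\"uller, ``On the chromatic number of random geometric graphs,'' \emph{Combinatorica}, vol.~31, 2011.
\bibitem{ft} L. Fejes T\'oth, \emph{Lagerungen in der Ebene, auf der Kugel und im Raum}. Springer, 1953.
\bibitem{nz} X. X. Nguyen and H. Zessin, ``Integral and differential characterizations of the Gibbs process,'' \emph{Math. Nachr.}, vol.~88, 1979.
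\bibitem{jp} K. Joag-Dev and F. Proschan, ``Negative association of random variables with applications,'' \emph{Ann. Statist.}, vol.~11, 1983.
\bibitem{ruelle} D. Ruelle, \emph{Statistical Mechanics: Rigorous Results}. Benjamin, 1969.
\bibitem{hajek} B. Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Adv. Appl. Probab.}, vol.~14, 1982.
\end{thebibliography}

\end{document}
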